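# Dimension-free Complexity of Semidefinite Optimization Based on a Barrier with Two Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** The known general iteration bounds of interior point methods for semidefinite optimization (SDO) grow with the matrix order $n$ or with the number $m$ of constraints. For problems whose dual is strictly feasible and has a bounded feasible set, we replace both by an effective rank $r$. This is the largest number of eigenvalues of a feasible slack matrix that are below a fixed threshold, relative to the slack at the starting point. If the feasible set has bounded asymmetry about that point, we construct a self-concordant barrier with parameter $O(r\log^4 2r)$. We also give a deterministic algorithm which solves the normalized dual problem with $O(\sqrt{r\log 2r}\,L+r\log^{5/2}(2r)\sqrt L)$ Newton systems, where $L=\log(2r/\epsilon)$. If the effective rank is at most $r$ for every starting point, then no symmetry is needed for a barrier with parameter $O(r^2\log^6 2r)$. Conversely, if $m\ge (r+2)^2/2$, a perturbation of the data of the order of the threshold times the asymmetry forces every barrier to have parameter at least $r$.

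**Keywords** Semidefinite optimization, kernel functions, self-concordant barriers, effective rank, complexity of algorithms

**MR(2020) Subject Classification** 90C22, 90C51, 90C25, 15A60

## 1 Introduction

We study the SDO problem
$$(P)\quad \min_X\ C\bullet X\quad\text{s.t. } A_i\bullet X=b_i,\ 1\le i\le m,\quad X\succeq0$$
through its dual
$$(D)\quad v^*=\max_y\ b^Ty\quad\text{s.t. } Z(y):=C-\mathcal A(y)\succeq0,\qquad \mathcal A(y):=\sum_{i=1}^m y_iA_i,$$
where $C,A_i\in\mathbf S^n$. We assume throughout that the feasible set $\mathcal K$ of $(D)$ is bounded and that a point with $Z(y)\succ0$ is known. After a translation and a congruence, this point is $y=0$ and $C=I$.

Kernel function methods ask how much can be gained by replacing the logarithmic barrier. Peng, Roos and Terlaky [17] and Bai, El Ghami and Roos [3] obtained the bound $O(\sqrt n\log n\log\frac n\epsilon)$ for large updates. Achache [1] proposed a kernel with two barrier terms, each with its own exponent. In all these bounds every eigenvalue is paid for, even if it never approaches zero.

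A self-concordant barrier with parameter $\nu$ gives $O(\sqrt\nu)$ iterations per digit of accuracy [15]. The logarithmic barrier has $\nu=n$, and Anstreicher [2] obtained $O(\sqrt{mn})$. The universal barrier has $\nu\le m$ [12, 15], and Song and Zhang [18] recently gave a barrier of Lee–Sidford type with parameter $m$ up to logarithmic factors. Parameters far below both $m$ and $n$ are known for sets with special algebraic structure, such as homogeneous cones and Jordan algebras of small rank [7, 9, 15]. For linear optimization, build-up methods [6] have bounds in terms of the number of constraints that they use.

In this paper we show that no algebraic structure is needed. It suffices to count the eigenvalues that can be small at the same time. For $0<\delta\le1$, define the *effective rank* and the *asymmetry* by
$$r_\delta=\max_{y\in\mathcal K}\#\{i:\lambda_i(Z(y))<\delta\},\qquad \sigma=\max_{y\in\mathcal K}\|\mathcal A(y)\|_2 .$$
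No assumption is made on the corresponding eigenvectors, which may range over the whole space as $y$ varies. The number $\sigma\ge1$ is the least one with $-\mathcal K\subseteq\sigma\mathcal K$. Thus $\sigma=1$ for unit balls of the spectral norm on a subspace, to which spectral norm minimization reduces. A version that does not depend on the starting point is
$$\bar r=\max_{y\in\operatorname{int}\mathcal K,\ z\in\mathcal K}\#\{i:\lambda_i(Z(y)^{-1}Z(z))<\tfrac12\}.$$

Our results are the following, with $r=r_\delta$.

1. The set $\mathcal K$ has a self-concordant barrier with parameter $O(\sigma^2\delta^{-4}r\log^42r)$, and one with parameter $O(\bar r^2\log^62\bar r)$ (Theorems 5.2 and 5.3).
2. When $m$ is large and $\sigma$ is bounded, the effective rank characterizes the worst barrier parameter under perturbations of the data of a fixed size, up to logarithms and a constant change of threshold (Theorem 5.4).
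3. For fixed $\sigma,\delta$ and $v^*\le1$, a deterministic algorithm finds an $\epsilon$-optimal solution of $(D)$ with $O(\sqrt{r\log2r}\,L+r\log^{5/2}(2r)\sqrt L)$ Newton systems, where $L=\log(2r/\epsilon)$ (Theorem 6.4). For arbitrary $\sigma$, a variant uses a number of systems polynomial in $\bar r$ and $\log(\sigma/\epsilon)$ (Theorem 6.5).

For a bounded linear problem $r\ge m$, so the gain over $m$ is specific to non-polyhedral problems. Corollary 6.6 gives an application to low-rank matrix recovery.

Our barrier has two terms. The first is a kernel function that ignores the large eigenvalues of $Z$. Barriers that vanish away from the boundary are used in contact simulation [13], but they are not self-concordant. The second term, a multiple of $\operatorname{Tr}(W\mathcal A(y)^2)$, restores self-concordance. The main step is to find a suitable $W$ of small trace. For this we take two powers with different exponents, as in [1], and subtract one from the other. The argument is modelled on Flanders' study of a matrix of maximal rank in a space of matrices of bounded rank [8]. A related qualitative fact is Holub's theorem that a closed space of compact operators is isomorphic to a Hilbert space or contains $c_0$ [11].

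Section 2 recalls the tools that we use. Section 3 presents the barrier and the algorithm, and Section 4 studies the two kernel functions. Section 5 treats the barrier parameter, Section 6 derives the iteration bounds, and Section 7 concludes.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. Eigenvalues are in increasing order. We put $x_+=\max\{x,0\}$ and apply scalar functions to symmetric matrices through their eigenvalues. Unless parameters are declared fixed, the constants in $O(\cdot)$ are absolute.

## 2 Self-concordance and Matrix Functions

A convex $C^3$ function $F$ on the interior of a convex body is *self-concordant* if it tends to $+\infty$ at the boundary and $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$. It is a *barrier with parameter* $\nu$ if also $(DF[h])^2\le\nu D^2F[h,h]$. Put $\|h\|_x^2=D^2F(x)[h,h]$.

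**Proposition 2.1** ([14, Chapter 4]) *Let $F$ be self-concordant, let $x,z$ be interior points, and let $d$ be the Newton decrement at $x$.*

(i) *If $\|h\|_x<1$, then $x+h$ is interior. Moreover*
$$(DF(z)-DF(x))[z-x]\ge\frac{\|z-x\|_x^2}{1+\|z-x\|_x}.$$

(ii) *The Newton step damped by $1/(1+d)$ stays in the interior and reduces $F$ by at least $d-\log(1+d)$. If $d\le\frac12$, then $F(x)-\inf F\le\frac14$.*

(iii) *If $F$ is a barrier with parameter $\nu$, then $DF(x)[w-x]\le\nu$ for every $w$ in the body.*

Let $g$ be sufficiently smooth and let $X=\operatorname{diag}(x_i)$. Then [4, Section V.3]
$$\frac{d^2}{ds^2}\operatorname{Tr}g(X+sY)\Big|_{s=0}=\sum_{i,j}\frac{g'(x_i)-g'(x_j)}{x_i-x_j}Y_{ij}^2,\tag{2.1}$$
where the quotient means $g''(x_i)$ if $x_i=x_j$. If $g''$ is convex, the quotient is at most $\frac12(g''(x_i)+g''(x_j))$. In that case
$$\frac{d^2}{ds^2}\operatorname{Tr}g(X+sY)\Big|_{s=0}\le\operatorname{Tr}(g''(X)Y^2).\tag{2.2}$$
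To control the variation of the second derivative we use a theorem of Heinävaara.

**Proposition 2.2** ([10]) *For $X,Y\in\mathbf S^n$ there is a positive measure $\pi$ on $\mathbb R^2$ such that, for all real $u,v$ and all integers $k\ge1$,*
$$\operatorname{Tr}(uX+vY)_+^k=k(k+1)\int(u\xi+v\zeta)_+^k\,d\pi(\xi,\zeta).\tag{2.3}$$

This is the case $g(x)=x_+^k$ of the identity $\operatorname{Tr}\tilde g(uX+vY)=\int g(u\xi+v\zeta)\,d\pi$ in [10], where $\tilde g(x)=\int_0^1\frac{1-t}{t}g(tx)\,dt$. Letting $k\to\infty$ in (2.3) shows that, $\pi$-almost everywhere,
$$u\xi+v\zeta\le(\lambda_{\max}(uX+vY))_+ .\tag{2.4}$$
Also $k(k+1)\int|\zeta|^kd\pi=\sum_i|\lambda_i(Y)|^k<\infty$. These facts justify the differentiations under the integral sign below.

## 3 The New Barrier and the Generic Algorithm

Fix $\delta\in(0,1]$ and an integer $r\ge r_\delta$. Put
$$q=\lceil3\log r\rceil+12,\qquad \kappa=200,\qquad \Lambda=2^{14}q^2r/\delta^2 .$$
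Since $\log r\le q/3-4$ and $\log(4q)\le4+0.07q$, we have
$$4qr\le(3/2)^q.\tag{3.1}$$

The first term of the barrier is
$$\Psi(y)=\operatorname{Tr}\psi(V(y)),\qquad V(y)=I-\frac{Z(y)}\delta,\qquad \psi(x)=-\log(1-x_+^q).$$
It is convex, nonnegative and $C^3$ on $\operatorname{int}\mathcal K$. It vanishes at $0$ and tends to $+\infty$ at the boundary. The matrix $V(y)$ has at most $r$ positive eigenvalues, and $\psi(x)\le-\log(1-x)$ on $[0,1)$. Hence, for $0<s\le1$,
$$Z(y)\succeq sI\quad\Longrightarrow\quad\Psi(y)\le r\log(1/s).\tag{3.2}$$

**Definition 3.1** *A quadratic form $Q$ on $\mathbb R^m$ is a majorant if $\|\mathcal A(h)\|_2^2\le Q(h)$ for all $h$.*

The second term will be $\frac{q^2}{2\delta^2}Q$ for a majorant $Q$. The obvious majorant $\|\mathcal A(h)\|_F^2$ can be of order $n$ on $\mathcal K$ even when $r=1$, so we construct another one.

Let $\hat{\mathcal A}(h)=\mathcal A(h)\oplus(-\mathcal A(h))$, and let $E\subseteq\mathbf S^{2n}$ be the range of $\hat{\mathcal A}$. Every $B\in E$ satisfies $\lambda_{\max}(B)=\|B\|_2$. If $B=\hat{\mathcal A}(h)$ and $\|B\|_2\le1$, then $\pm h\in\mathcal K$, so at most $2r$ eigenvalues of $B$ exceed $1-\delta$. Define
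$$\chi(x)=\frac{x_+^2}2-\frac{x_+^q}q,\qquad T(B)=\frac2\delta\big(B-(1-\delta)I\big),\qquad G(B)=\operatorname{Tr}\chi(T(B)).$$
The first power in $\chi$ rewards eigenvalues of $B$ above $1-\delta$. The second prevents them from reaching $1$.

**Definition 3.2** *A probe is a matrix $B\in E$ with $\|B\|_2\le1$ and $G(B)\ge0$. For a probe, let $T=T(B)$, let $\Pi$ be the orthogonal projector onto the range of $T_+$, and put*
$$\hat W=2^{11}\delta^{-2}\big(q^2\Pi+qT_+^{q-2}\big),\qquad Q_B(h)=\operatorname{Tr}(\hat W\hat{\mathcal A}(h)^2).$$

Thus $Q_B(h)=\operatorname{Tr}(W\mathcal A(h)^2)$, where $W$ is the sum of the two diagonal blocks of $\hat W$. The matrix $B=0$ is a probe, with $Q_0=0$. Lemma 4.4 will turn any direction $h$ with $\|\mathcal A(h)\|_2^2>Q_B(h)$ into a better probe $B^+$.

The algorithm in Figure 1 uses this to build the quadratic term $P$ as it runs. Its parameters $\theta$ and $\bar\mu$ are chosen in Section 6.

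> **Generic algorithm for SDO**
>
> **Input:** $r$, $\delta$, an update parameter $0<\theta\le\frac12$, a final value $\bar\mu$.
>
> Set $y:=0$, $\mu:=1$, $B:=0$, $P:=0$.
>
> **While** $\mu>\bar\mu$, set $\mu:=(1-\theta)\mu$ and repeat the following inner iteration, in which $f(z)=\Psi(z)+P(z)-b^Tz/\mu$.
>
> 1. If $\nabla^2f(y)$ is singular, take a nonzero $h$ in its kernel and go to 3.
> 2. Solve $\nabla^2f(y)h=-\nabla f(y)$ and put $\lambda:=(h^T\nabla^2f(y)h)^{1/2}$. If $\lambda\le1/(2\kappa)$, leave the inner loop.
> 3. If $q^2\|\mathcal A(h)\|_2^2>\delta^2h^T\nabla^2P\,h$, make a *repair*: set $B:=B^+$ and then $P(\cdot):=P(\cdot)+\frac{q^2}{2\delta^2}Q_B(\cdot-y)$. Otherwise make a *step*: set $y:=y+h/(1+\kappa\lambda)$.

Figure 1 Algorithm

A singular Hessian always leads to a repair, since then $h^T\nabla^2P\,h=0$ and $\mathcal A$ is injective. Each inner iteration uses one $m\times m$ Newton system, a bounded number of symmetric eigenvalue decompositions, and polynomially many other operations. We work in exact real arithmetic.

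## 4 The Two Kernel Functions and Their Properties

### 4.1 The Barrier Kernel

Fix $y\in\operatorname{int}\mathcal K$ and $h\ne0$. Put
$$V=V(y),\qquad Y=\mathcal A(h)/\delta,\qquad \tilde Y=(I-V)^{-1/2}Y(I-V)^{-1/2},$$
and let $\varphi(s)=\Psi(y+sh)=\operatorname{Tr}\psi(V+sY)$.

**Lemma 4.1** *One has $\varphi'(0)^2\le r\varphi''(0)$ and $\|\tilde Y\|_2\le\sqrt{e\varphi''(0)}+q\|Y\|_2$.*

*Proof* Write $\psi'(x)=\omega(x)/(1-x)$. Then $\omega(x)=0$ for $x\le0$, and $\omega(x)=q/\sum_{j=0}^{q-1}x^{-j}$ for $0<x<1$. So $\omega$ is nondecreasing and $x_+^{q-1}\le\omega(x)\le1$. Take $V=\operatorname{diag}(x_i)$. For $x_i\ge x_j$,
$$\psi'(x_i)-\psi'(x_j)\ge\omega(x_i)\Big(\frac1{1-x_i}-\frac1{1-x_j}\Big).$$
Hence (2.1) gives
$$\varphi''(0)\ge\sum_{i,j}\omega(\max\{x_i,x_j\})\tilde Y_{ij}^2.\tag{4.1}$$
Since $\varphi'(0)=\sum_i\omega(x_i)\tilde Y_{ii}$ and $\sum_i\omega(x_i)\le r$, the Cauchy–Schwarz inequality proves the first claim.

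The principal block of $\tilde Y$ on the indices with $x_i<1-1/q$ has spectral norm at most $q\|Y\|_2$. Every other entry has weight at least $(1-1/q)^{q-1}\ge1/e$ in (4.1). These entries therefore form a matrix of Frobenius norm at most $\sqrt{e\varphi''(0)}$. □

**Lemma 4.2** *One has $|\varphi'''(0)|\le2\kappa\big(\varphi''(0)+q^2\|Y\|_2^2\big)^{3/2}$.*

*Proof* Let $\pi$ be the measure of Proposition 2.2 for $(V,Y)$. Applying (2.3) to the series $\psi(x)=\sum_{j\ge1}x_+^{jq}/j$, we obtain for small $|s|$
$$\varphi(s)=\int g(\xi+s\zeta)\,d\pi,\qquad g(x)=q\sum_{j\ge1}(jq+1)x_+^{jq}.$$
For $0<u<1$ we have $\sum j^3u^j\ge u/(1-u)^4$ and $\sum j^4u^j\le24u/(1-u)^5$. Termwise differentiation thus gives, for $0<x<1$,
$$g''(x)\ge\frac{q^4x^{q-2}}{2(1-x^q)^4},\qquad 0\le g'''(x)\le\frac{24q^5x^{q-3}}{(1-x^q)^5}.$$
Moreover $q/(1-x^q)=q+x\psi'(x)\le q+1/(1-x)$. It follows that
$$g'''(x)\le\begin{cases}96\big(q+\frac1{1-x}\big)g''(x),&\frac12\le x<1,\\[2pt] 800\,q^52^{-q}x_+^2,&x<\frac12.\end{cases}$$

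Since $V\pm Y/\|\tilde Y\|_2\preceq I$, (2.4) gives $|\zeta|\le(1-\xi)\|\tilde Y\|_2$. It also gives $|\zeta|\le\|Y\|_2$. By (2.3), $\int\xi_+^2d\pi=\frac16\operatorname{Tr}V_+^2\le r/6$. Therefore
$$|\varphi'''(0)|\le\int g'''(\xi)|\zeta|^3d\pi\le96\big(q\|Y\|_2+\|\tilde Y\|_2\big)\varphi''(0)+134\,q^22^{-q}r\,(q\|Y\|_2)^3 .$$
Let $N^2=\varphi''(0)+q^2\|Y\|_2^2$. Lemma 4.1 gives $q\|Y\|_2+\|\tilde Y\|_2\le\sqrt{4+e}\,N$, and (3.1) gives $q^22^{-q}r\le1$. The right-hand side is thus at most $400N^3$. □

### 4.2 The Kernel with Two Exponents

Note that $\chi\le\frac12$ everywhere, $\chi\ge0$ on $(-\infty,1]$, and $\chi(1)\ge\frac14$.

**Lemma 4.3** *Every probe satisfies $G(B)\le r$, $T\preceq\frac32I$, $\operatorname{rank}W\le2r$ and $\operatorname{Tr}W\le\Lambda$.*

*Proof* We have $T\preceq2I$, and $T$ has at most $2r$ positive eigenvalues. This proves the claims on $G$ and on the rank. From $G(B)\ge0$ we get
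$$\operatorname{Tr}T_+^q\le\tfrac q2\operatorname{Tr}T_+^2\le4qr,$$
so $T\preceq\frac32I$ by (3.1). Finally $\operatorname{Tr}T_+^{q-2}\le2r+4qr$, which gives $\operatorname{Tr}W\le2^{11}\delta^{-2}\cdot8q^2r=\Lambda$. □

The next lemma is the main step. A direction that is large, but almost invisible to $Q_B$, creates a new eigenvalue above $1-\delta$ while barely moving the existing ones.

**Lemma 4.4** *Let $B$ be a probe and let $\|\mathcal A(h)\|_2^2>Q_B(h)$. Then one can compute a probe $B^+$ with $G(B^+)\ge G(B)+\frac18$.*

*Proof* Let $H=\pm\hat{\mathcal A}(h)/\|\mathcal A(h)\|_2$, with the sign chosen so that $\operatorname{Tr}(\chi'(T)H)\ge0$. Then $\lambda_{\max}(H)=1$ and $\operatorname{Tr}(\hat WH^2)<1$. Write
$$H=H_0+H_1,\qquad H_0=(I-\Pi)H(I-\Pi).$$
We have $\Pi H_1=\Pi H$ and $\|H_1\|_F^2\le2\|\Pi H\|_F^2$. The definition of $\hat W$ gives
$$\|H_1\|_F\le\frac\delta{32q},\qquad q\operatorname{Tr}(T_+^{q-2}H_1^2)\le2^{-11}\delta^2.\tag{4.2}$$
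In particular $\lambda_{\max}(H_0)\ge\frac12$.

On $\ker\Pi$ the spectrum of $B$ lies in $[-1,1-\delta]$. So the largest eigenvalue of $B+tH_0$ on $\ker\Pi$ is at most $1-\delta$ for $t=0$ and at least $1$ for $t=4$. Let $t\in(0,4)$ be the first value at which it equals $1-\delta/2$. This value is found from one generalized eigenvalue problem. Put
$$B^+=B+tH\in E,\qquad T'=T(B+tH_0),\qquad Y=\frac{2t}\delta H_1,$$
so that $T(B^+)=T'+Y$.

The matrix $T'$ commutes with $\Pi$. It agrees with $T$ on the range of $\Pi$, and its largest eigenvalue on $\ker\Pi$ is $1$. Hence
$$\operatorname{Tr}\chi(T')\ge G(B)+\tfrac14,\qquad (T')_+^{q-2}\preceq T_+^{q-2}+I.\tag{4.3}$$
By (4.2),
$$\|Y\|_F\le\frac1{4q},\qquad q\operatorname{Tr}(T_+^{q-2}Y^2)\le\frac1{32}.\tag{4.4}$$
Lemma 4.3 now gives $T'+Y\preceq2I$, that is, $\|B^+\|_2=\lambda_{\max}(B^+)\le1$.

It remains to estimate the effect of $Y$ on $G$. Let $\phi(s)=\frac1q\operatorname{Tr}(T'+sY)_+^q$. By (2.2), (4.3) and (4.4),
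$$\phi''(0)\le q\operatorname{Tr}(T_+^{q-2}Y^2)+q\|Y\|_F^2\le\tfrac1{16}.$$
Distinguishing whether or not $(q-1)|\zeta|\le\xi_+$, we see that
$$(\xi_++|\zeta|)^{q-2}\le e\,\xi_+^{q-2}+(q|\zeta|)^{q-2}.$$
Proposition 2.2 for $(T',Y)$ therefore gives, for $0\le s\le1$,
$$\phi''(s)=(q+1)q(q-1)\int(\xi+s\zeta)_+^{q-2}\zeta^2d\pi\le e\,\phi''(0)+q^{q-1}\|Y\|_F^q\le\tfrac14 .$$
The function $X\mapsto\operatorname{Tr}X_+^2$ is convex, so Taylor's formula for $\phi$ yields
$$G(B^+)\ge\operatorname{Tr}\chi(T')+\operatorname{Tr}(\chi'(T')Y)-\tfrac18 .$$
The diagonal block of $Y$ on $\ker\Pi$ is zero. Hence $\operatorname{Tr}(\chi'(T')Y)=\frac{2t}\delta\operatorname{Tr}(\chi'(T)H)\ge0$. With (4.3) this proves the lemma. □

**Theorem 4.5** *There is a matrix $W\succeq0$ with $\operatorname{rank}W\le2r$ and $\operatorname{Tr}W\le\Lambda$ such that*
$$\|\mathcal A(h)\|_2^2\le\operatorname{Tr}(W\mathcal A(h)^2)\quad\text{for all }h\in\mathbb R^m.$$

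*Proof* Start from $B=0$, and apply Lemma 4.4 as long as $Q_B$ is not a majorant. By Lemma 4.3 this stops after at most $8r$ applications. □

## 5 The Barrier Parameter

### 5.1 Upper Bounds

**Proposition 5.1** *If $Q$ is a majorant, then $\kappa^2\big(\Psi+\frac{q^2}{2\delta^2}Q\big)$ is a self-concordant barrier for $\mathcal K$ with parameter $\kappa^2\big(r+q^2\delta^{-2}\max_{\mathcal K}Q\big)$.*

*Proof* Let $P=\frac{q^2}{2\delta^2}Q$. Then $D^2P[h,h]\ge q^2\|\mathcal A(h)/\delta\|_2^2$ and $D^3P=0$, so Lemma 4.2 gives self-concordance. Also
$$(DP(y)[h])^2\le q^2\delta^{-2}Q(y)\,D^2P[h,h].$$
Combine this with Lemma 4.1 by the Cauchy–Schwarz inequality. □

**Theorem 5.2** *With $W$ as in Theorem 4.5, the function*
$$\kappa^2\Big(-\log\det\big(I-V(y)_+^q\big)+\frac{q^2}{2\delta^2}\operatorname{Tr}(W\mathcal A(y)^2)\Big)$$
*is a self-concordant barrier for $\mathcal K$ with parameter $O(\sigma^2\delta^{-4}r\log^42r)$.*

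*Proof* On $\mathcal K$ we have $\operatorname{Tr}(W\mathcal A(y)^2)\le\sigma^2\Lambda$. Apply Proposition 5.1. □

For fixed $\sigma$ and $\delta$ this is optimal up to the logarithms. Indeed, the cube $[-1,1]^r$ has $r_\delta=r$ and $\sigma=1$, and all its barriers have parameter at least $r$ [15, Proposition 2.3.6].

**Theorem 5.3** *The set $\mathcal K$ has a self-concordant barrier with parameter $O(\bar r^2\log^62\bar r)$.*

*Proof* Take $\delta=\frac12$ and $r=\bar r$. For $y\in\frac12\mathcal K$, put $\mathcal A_y(h)=Z(y)^{-1/2}\mathcal A(h)Z(y)^{-1/2}$. This is the map obtained by normalizing the problem at $y$.

Let $\Omega=\{W\succeq0:\operatorname{Tr}W\le\Lambda\}$. Let $\mathcal W(y)$ be the set of $W\in\Omega$ with $\|\mathcal A_y(h)\|_2^2\le\operatorname{Tr}(W\mathcal A_y(h)^2)$ for all $h$. It is nonempty by Theorem 4.5. The correspondence
$$(y,W)\mapsto\Big(\operatorname*{argmin}_{z\in\frac12\mathcal K}\operatorname{Tr}(W\mathcal A_y(z))\Big)\times\mathcal W(y)$$
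on $\frac12\mathcal K\times\Omega$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(y,W)$. Put $Q(h)=\operatorname{Tr}(W\mathcal A_y(h)^2)$.

For $z\in\frac12\mathcal K$, let $H=-\mathcal A_y(z-y)$ and $s=\|H\|_2$. Then $H\succeq-I$ and $\operatorname{Tr}(WH)\le0$. If $s\ge1$, the inequality $H^2\preceq(s-1)H+sI$ gives
$$s^2\le Q(z-y)\le s\Lambda,$$
and so $Q(z-y)\le\Lambda^2$. The last bound is clear if $s<1$.

Thus $\frac12\mathcal K$ has diameter at most $2\Lambda$ in the norm $\sqrt Q$, and $Q(z-y)\le16\Lambda^2$ for all $z\in\mathcal K$. Apply Proposition 5.1 to the problem normalized at $y$. □

### 5.2 A Converse

The effective rank is not itself a lower bound for the barrier parameter, since repeating a constraint does not change $\mathcal K$. We show that, for large $m$, any such saving can be destroyed by a perturbation.

Call a linear map $\mathcal A':\mathbb R^m\to\mathbf S^n$ an *$\eta$-perturbation* if $\|\mathcal A'(y)-\mathcal A(y)\|_2\le\eta$ on $\mathcal K$. Let $\nu_\eta$ be the supremum, over all $\eta$-perturbations, of the optimal barrier parameter of $\mathcal K'=\{y:\mathcal A'(y)\preceq I\}$.

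**Theorem 5.4** *For $0<\eta\le\frac13$,*
$$\min\big\{r_{\eta/\sigma},\ \lfloor\sqrt{2m}\rfloor-2\big\}\ \le\ \nu_\eta\ \le\ O\big(\sigma^2\eta^{-4}r_{3\eta}\log^42r_{3\eta}\big).$$

*Proof* For an $\eta$-perturbation, homogeneity gives $\lambda_{\max}(\mathcal A'(y))\ge(1-\eta)\lambda_{\max}(\mathcal A(y))$. Hence $(1-\eta)\mathcal K'\subseteq\mathcal K$, and $\mathcal K'$ has asymmetry at most $(\sigma+\eta)/(1-\eta)\le2\sigma$. If $y\in\mathcal K'$ and $\lambda_i(\mathcal A'(y))>1-\eta$, then Weyl's inequality gives
$$\lambda_i(\mathcal A((1-\eta)y))>(1-\eta)^2-\eta\ge1-3\eta .$$
So the effective rank of $\mathcal A'$ at threshold $\eta$ is at most $r_{3\eta}$. Theorem 5.2 gives the upper bound.

Let $k$ be the left-hand side. We may assume $k\ge1$, and then $m\ge k(k+3)/2$. By scaling, there is a point $y^1$ such that the $k$ largest eigenvalues of $\mathcal A(y^1)$ satisfy
$$1=a_1\ge\dots\ge a_k>1-\eta/\sigma .$$
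Let $U=(u_1,\dots,u_k)$ consist of corresponding orthonormal eigenvectors. The space $\{h:U^T\mathcal A(h)U=0\}$ has dimension at least $k$ and does not contain $y^1$. Choose independent vectors $h_1,\dots,h_k$ in it. Let $\ell_1,\dots,\ell_k$ be linear functionals that are dual to these vectors and vanish at $y^1$. Put
$$\mathcal A'(h)=\mathcal A(h)+\sum_{i=1}^k\Big((1+\gamma-a_i)\,u_1^T\mathcal A(h)u_1+\gamma\ell_i(h)\Big)u_iu_i^T .$$
Since $|u_1^T\mathcal A(y)u_1|\le\sigma$ on $\mathcal K$, this is an $\eta$-perturbation for small $\gamma>0$.

At $\bar y=y^1/(1+\gamma)$, the matrix $I-\mathcal A'(\bar y)$ is positive semidefinite, and its kernel is the range of $U$. Moreover
$$U^T\mathcal A'\Big(\sum_js_jh_j\Big)U=\gamma\operatorname{diag}(s).\tag{5.1}$$
We finish with a local form of the classical argument for the orthant [14, Section 4.3].

Let $F$ be a barrier for $\mathcal K'$ with parameter $\nu$, and fix $R>0$. Put $d_j=-th_j$ and $x=\bar y+\sum_jd_j$. By (5.1), $x$ and all points $x+2Rd_j$ are interior for small $t>0$, whereas $x-d_j$ is not. Proposition 2.1 gives $\|d_j\|_x\ge1$ and
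$$\big(DF(x+Rd_j)-DF(x)\big)[d_j]\ge\frac R{1+R},\qquad DF(x+Rd_j)[d_j]\le\frac\nu R .$$
Therefore
$$\nu\ge DF(x)[\bar y-x]=-\sum_jDF(x)[d_j]\ge k\Big(\frac R{1+R}-\frac\nu R\Big).$$
Letting $R\to\infty$ gives $\nu\ge k$. □

## 6 Complexity Analysis

In this section $b$ is scaled so that $v^*\le1$, and $0<\epsilon\le1$. The algorithm is given $r$, $\delta$ and $\sigma$, where $\sigma$ may be any upper bound for the asymmetry. Put $\beta=2q\sigma/\delta$.

### 6.1 The Inner Iterations

**Lemma 6.1** *The algorithm makes at most $8r$ repairs. A repair does not change $f(y)$, and throughout the run $0\le P\le2^{18}\sigma^2\delta^{-4}q^4r^2$ on $\mathcal K$.*

*Proof* At all times $h^T\nabla^2P\,h\ge q^2\delta^{-2}Q_B(h)$ for every $h$. So Lemma 4.4 applies at each repair, and Lemma 4.3 bounds the number of repairs. Each added term is nonnegative, vanishes at the current point, and is at most $2q^2\delta^{-2}\sigma^2\Lambda$ on $\mathcal K$. □

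The function $f$ need not be self-concordant, because the algorithm repairs only the directions that it meets. The following lemma shows that this does no harm.

**Lemma 6.2** (i) *A step stays in $\operatorname{int}\mathcal K$ and reduces $f$ by at least $1/(11\kappa^2)$.*

(ii) *At the start, and whenever the inner loop is left, $f(y)\le\inf f+\beta$.*

*Proof* (i) When a step is made, the test in line 3 and Lemma 4.2 show that $s\mapsto\kappa^2f(y+sh)$ is self-concordant. Its Newton decrement at $0$ is $\kappa\lambda>\frac12$. Apply Proposition 2.1(ii).

(ii) At the start, $f(0)=0$ and $f\ge-1$. Now suppose $\lambda\le1/(2\kappa)$. Let $z\ne y$ be an interior point and put $d=z-y$. Since $q\|\mathcal A(d)\|_2/\delta\le\beta$, Lemma 4.2 shows that
$$s\mapsto\kappa^2\big(f(y+sd)+\tfrac12\beta^2s^2\big)$$
is self-concordant. Its Newton decrement at $0$ is at most $\kappa\lambda\le\frac12$. Proposition 2.1(ii), used at $s=1/\beta$, gives $f(y+d/\beta)\ge f(y)-1$. By convexity $f(z)\ge f(y)-\beta$. □

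Since $f\ge-1/\mu$, every inner loop terminates.

### 6.2 Iteration Bound

We bound the inner iterations by summing over the whole run. The argument is a discrete counterpart of an estimate for the length of the central path in [16].

**Lemma 6.3** *Suppose that $P\le M$ on $\mathcal K$ throughout the run. Choose*
$$\bar\mu=\frac{\epsilon}{2\big(r\log\frac2\epsilon+M+\beta\big)},\qquad L_0=\log\frac2{\bar\mu},\qquad\theta=\min\Big\{\frac12,\sqrt{\frac{\beta L_0}{rL_0+M}}\Big\}.$$
*Then the output is strictly feasible and satisfies $b^Ty\ge v^*-\epsilon$. The number of inner iterations other than repairs is*
$$O\big(\beta L_0+\sqrt{\beta L_0(rL_0+M)}\big).$$

*Proof* Let $y_k$, $\mu_k$ and $F_k$ denote $y$, $\mu$ and $\Psi+P$ at the end of outer iteration $k$, for $0\le k\le K$. Put $e_k=F_k(y_k)\ge0$, so that $e_0=0$. Since $\bar\mu/2\le\mu_K\le\bar\mu$, we have $K\le L_0/\theta$.

Let $y^*$ be optimal. Comparing $y_K$ with $(1-\epsilon/2)y^*$ in Lemma 6.2(ii), and using (3.2), we get
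$$b^Ty_K\ge v^*-\frac\epsilon2-\mu_K\Big(r\log\frac2\epsilon+M+\beta\Big)\ge v^*-\epsilon .$$
Comparing $y_K$ with $(1-\mu_K)y_K$ gives in the same way
$$e_K\le rL_0+M+1+\beta .$$

Since $F_{k-1}\le F_k$, Lemma 6.2(ii) also gives
$$\frac{b^T(y_k-y_{k-1})}{\mu_{k-1}}\le e_k-e_{k-1}+\beta .$$
Repairs do not change the current value of $f$. So the total decrease of $f$ by the steps of outer iteration $k$ is
$$\frac{b^T(y_k-y_{k-1})}{\mu_k}-(e_k-e_{k-1})\le\frac{\theta(e_k-e_{k-1})+\beta}{1-\theta}.$$
The sum over $k$ is at most $2\theta e_K+2\beta K$. By Lemma 6.2(i), the number of steps and exits is $O\big(\theta(rL_0+M)+\beta L_0/\theta\big)$. The choice of $\theta$ gives the claim. □

**Theorem 6.4** *Let $v^*\le1$ and $L=\log\frac{2r\sigma}{\delta\epsilon}$. With $M=2^{18}\sigma^2\delta^{-4}q^4r^2$ and the parameters of Lemma 6.3, the algorithm finds a strictly feasible $y$ with $b^Ty\ge v^*-\epsilon$ using*
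$$O\Big(\sigma^{3/2}\delta^{-5/2}\big(\sqrt{r\log2r}\;L+r\log^{5/2}(2r)\sqrt L\,\big)\Big)$$
*Newton systems.*

*Proof* Combine Lemmas 6.1 and 6.3, using $L_0=O(L)$, $q=O(\log2r)$ and $q=O(\sqrt{qr})$. □

### 6.3 Starting Points of Large Asymmetry

**Theorem 6.5** *Let $v^*\le1$, and suppose that $\sigma$ and an integer $r\ge\bar r$ are given. Then a feasible $y$ with $b^Ty\ge v^*-\epsilon$ can be found deterministically with*
$$O\Big(r^{7/2}\log^2(2r)\,\log(2\sigma)\,\log\frac{2r\sigma}\epsilon\Big)$$
*Newton systems.*

*Proof* Put $\gamma=1/(4r+4)$ and $S=32/\gamma$. Starting from $y=0$, use Theorem 6.4 to solve
$$\max\{b^Tz:\ 0\preceq Z(z)\preceq S\,Z(y)\}\tag{6.1}$$
to accuracy $\epsilon(1+\sigma)^{-2}$. If the answer $z$ satisfies $Z(z)\preceq\frac S2Z(y)$, return it. Otherwise replace $y$ by $(1-\gamma)y+\gamma z$ and repeat.

*Cost of one call.* Exchanging the two points in the definition of $\bar r$, and using continuity at the boundary, we see that $Z(y)^{-1}Z(z)$ has at most $r$ eigenvalues above $2$. So (6.1), normalized at $y$, has effective rank at most $2r$ at threshold $\frac12$, and asymmetry at most $S$. Its objective satisfies $b^T(z-y)\le1+\sigma$. After dividing the objective by $1+\sigma$, one call takes $O\big(r^{5/2}\log^2(2r)\log\frac{2r\sigma}\epsilon\big)$ systems.

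*Number of calls.* Let $J=\{i:i\le r+1\text{ or }i\ge n-r\}$ and $\Theta(Z)=\prod_{i\in J}\lambda_i(Z)$. When $y$ is replaced, there is a vector $v$ with $Z(z)\succeq vv^T$ and $v^TZ(y)^{-1}v>S/2$. The new slack matrix is at least $(1-\gamma)(Z(y)+\gamma vv^T)$.

Adding $\gamma vv^T$ multiplies the determinant by at least $16$. If there are indices outside $J$, interlacing shows that they contribute a factor of at most $\lambda_{n-r}(Z(y))/\lambda_{r+2}(Z(y))\le4$. Also $(1-\gamma)^{2r+2}\ge\frac12$. Hence $\Theta(Z(y))$ at least doubles. It starts at $1$ and never exceeds $(1+\sigma)^{2r+2}$. So there are at most $(2r+2)\log_2(1+\sigma)$ replacements.

*Accuracy.* The last bound implies that $Z(y)\succeq(1+\sigma)^{-1}I$ at all times. Thus $Z(y^*)\preceq(1+\sigma)^2Z(y)$. At termination, the point $(1-a)z+ay^*$ with $a=(1+\sigma)^{-2}$ is therefore feasible for (6.1). This gives $a(v^*-b^Tz)\le a\epsilon$. □

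### 6.4 An Application to Low-rank Recovery

Let $\mathcal M:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear and let $\rho\ge1$. By duality,
$$\min_X\big\{\|X\|_*+\rho\,|\mathcal M(X)-b|\big\}=\max\big\{b^Ty:\ \|\mathcal M^*y\|_2\le1,\ |y|\le\rho\big\}.\tag{6.2}$$

**Corollary 6.6** *Suppose that $|\mathcal M(X)|\le\|X\|_F$ whenever $\operatorname{rank}X\le k:=\lceil4\rho^2\rceil$. Then, for every $b\ne0$, the maximization problem in (6.2) can be solved to accuracy $\epsilon\rho|b|$ with $O\big(\rho\log(2\rho)\log\frac{2\rho}\epsilon\big)$ Newton systems.*

*Proof* Take
$$\mathcal A(y)=\begin{pmatrix}0&\mathcal M^*y\\(\mathcal M^*y)^T&0\end{pmatrix}\oplus\frac1\rho\begin{pmatrix}0&y^T\\y&0\end{pmatrix},$$
for which $\sigma=1$. Let $X$ be a best approximation of $\mathcal M^*y$ of rank at most $k$. Then $\|X\|_F^2=y^T\mathcal M(X)\le|y|\,\|X\|_F$, so $\|X\|_F\le|y|$. It follows that $Q(h)=|h|^2$ is a majorant. It also follows that, on $\mathcal K$, fewer than $k$ singular values of $\mathcal M^*y$ exceed $\frac12$. Hence $r_{1/2}\le k$.

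Run the algorithm with $\delta=\frac12$, $r=k$, objective $b/(\rho|b|)$ and initial term $P=2q^2Q$. No repair occurs. Lemmas 6.2 and 6.3 hold unchanged, with $M=2q^2\rho^2$. □

The hypothesis is only the upper half of the restricted isometry property. It holds with high probability for suitably scaled Gaussian maps, once $m$ is a large enough multiple of $k(n_1+n_2)$ [5]. For matrices of rank $s$ the natural scale of $\rho$ is $\sqrt s$, because $\|X\|_*\le\sqrt s\,\|X\|_F$. The factor in front of the accuracy term is then $\sqrt s\log2s$, whatever the size of the matrix.

## 7 Conclusion

For SDO problems with a bounded, strictly feasible dual, we bounded the barrier parameter and the number of Newton systems independently of $m$ and $n$. The bounds depend instead on the number of eigenvalues that can be small together. For bounded asymmetry and a fixed threshold, the barrier parameter is linear in this number up to logarithms, and Theorem 5.4 gives a converse for large $m$.

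Three questions remain open. We do not know whether the logarithms in Theorem 5.2 are necessary, or whether $\bar r^2$ in Theorem 5.3 can be replaced by $\bar r$. The second term in Theorem 6.4 is the price of constructing the quadratic term during the run, and we do not know whether it can be avoided. A primal-dual version of the method and numerical tests are also left for future work.

## References

[1] Achache, M.: Complexity analysis of an interior point algorithm for the semidefinite optimization based on a kernel function with a double barrier term. *Acta Math. Sin. (Engl. Ser.)*, **31**(3), 543–556 (2015)

[2] Anstreicher, K. M.: The volumetric barrier for semidefinite programming. *Math. Oper. Res.*, **25**(3), 365–380 (2000)

[3] Bai, Y. Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, **15**(1), 101–128 (2004)

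[4] Bhatia, R.: Matrix Analysis, Springer, New York, 1997

[5] Candès, E. J., Plan, Y.: Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, **57**(4), 2342–2359 (2011)

[6] den Hertog, D., Roos, C., Terlaky, T.: A build-up variant of the logarithmic barrier method for LP. *Oper. Res. Lett.*, **12**, 181–186 (1992)

[7] Faybusovich, L., Tsuchiya, T.: Primal-dual algorithms and infinite-dimensional Jordan algebras of finite rank. *Math. Program.*, **97**, 471–493 (2003)

[8] Flanders, H.: On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, **37**, 10–16 (1962)

[9] Güler, O., Tunçel, L.: Characterization of the barrier parameter of homogeneous convex cones. *Math. Program.*, **81**, 55–76 (1998)

[10] Heinävaara, O.: Tracial joint spectral measures. *Invent. Math.*, **239** (2025); arXiv:2310.03227

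[11] Holub, J. R.: On subspaces of separable norm ideals. *Bull. Amer. Math. Soc.*, **79**, 446–448 (1973)

[12] Lee, Y. T., Yue, M.-C.: Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, **46**(3), 1129–1148 (2021)

[13] Li, M., Ferguson, Z., Schneider, T., et al.: Incremental potential contact: intersection- and inversion-free, large-deformation dynamics. *ACM Trans. Graph.*, **39**(4) (2020)

[14] Nesterov, Yu.: Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004

[15] Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994

[16] Nesterov, Yu., Nemirovski, A.: Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, **8**, 533–560 (2008)

[17] Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, **93**, 129–171 (2002)

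[18] Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
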